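\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem*{fact}{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bb}{\mathbf b}
\newcommand{\bt}{\mathbf t}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1.\;}}

\title{The Coarse Anarchy of Scheduling Without Money}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study scheduling on $n$ selfish unrelated machines that receive no payments and are bound by their declarations. For one task the best truthful approximation ratio is $(n+1)/2$ [Koutsoupias 2014]. A non-truthful algorithm can instead be within $1+\eps$ of the optimum, both on honest declarations and at all pure Nash equilibria [Giannakopoulos, Koutsoupias and Kyropoulou 2019]. We show that this double guarantee cannot be extended to \emph{coarse correlated equilibria}, the solution concept of no-regret learning.

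Every single-task algorithm with ratio below $8/7$ on honest declarations has an infinite coarse Price of Anarchy. For anonymous algorithms that are continuous, or that take declarations from a geometric grid, we find the exact threshold. Any ratio below $(n+1)/2$ on honest declarations forces an infinite coarse Price of Anarchy, while the optimal truthful mechanism achieves $(n+1)/2$ on both counts. For the same class and many tasks, a ratio of $(\sqrt n-1)^2$ forces an infinite coarse Price of Anarchy, while a truthful mechanism achieves $n+\eps$ on both counts. These bad equilibria involve underbidding. Even without it, anonymous single-task algorithms with ratio $o(n/\log n)$ on honest declarations lose a factor of $(1-o(1))n$.
\end{abstract}

\section{Introduction}

We consider the problem of scheduling without payments introduced by Koutsoupias~\cite{K14}. Tasks are to be assigned to $n$ unrelated machines so as to minimize the makespan. Each machine declares the execution times that minimize her expected workload. She is bound by her declarations: a task keeps her busy for the larger of her true and her declared time. We ask how much can be gained in this model by giving up truthfulness, if the guarantee has to cover the outcomes of no-regret learning.

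Scheduling has been central to Algorithmic Mechanism Design since the work of Nisan and Ronen~\cite{NR01}. With payments, the best ratio of a deterministic truthful mechanism is $n$~\cite{CKK23}, and the equilibria of non-truthful mechanisms are studied in~\cite{FGL}. Approximate mechanism design without money was put forward by Procaccia and Tennenholtz~\cite{PT09}. For machines bound by their declarations, Koutsoupias~\cite{K14} proved that the optimal truthful ratio for one task is $(n+1)/2$.

Giannakopoulos, Koutsoupias and Kyropoulou~\cite{GKK} observed that the Revelation Principle fails in this model, and showed that the failure can be exploited. Their single-task algorithm $\mathcal A_L$ has a pure Price of Anarchy (PoA)~\cite{KP09} of at most $1+(n-1)/L$, where $L$ can be arbitrarily large. It achieves the same ratio if the machines simply tell the truth. For many tasks they gave a truthful $n$-approximation, and PoA lower bounds for task-independent algorithms. The general lower bounds in these two papers apply either to truthful mechanisms or to task-independent algorithms for many tasks, and are at most linear in $n$.

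A bound on the pure PoA presumes that play settles at a pure equilibrium. Players who learn from repeated interaction need not do so. In a finite game, vanishing regret only ensures that their empirical play approaches the set of coarse correlated equilibria~\cite{MV78,BHLR08}. In many games the pure PoA bound extends to this larger set~\cite{R15}. There are also particular games in which coarse equilibria behave quite differently from Nash equilibria, notably first-price auctions~\cite{FLN16} and Bertrand competition~\cite{NP10,MLJR26}. In our problem the game is chosen by the designer, so a lower bound has to produce a bad equilibrium for every algorithm in a class.

\paragraph{Our Results}
Call an algorithm \emph{$\gamma$-approximate} if it has approximation ratio at most $\gamma$ on honest declarations. This is a purely algorithmic condition, which says nothing about incentives.

In Section~\ref{sec:poa} we first show that every single-task algorithm with $\gamma<8/7$ loses all control over the outcome. On every instance with positive times, every lottery over the machines is approximated by a coarse equilibrium (Theorem~\ref{th:folk}). In particular, $\mathcal A_L$ has an infinite coarse PoA for $L>7(n-1)$, and no modification that stays near-optimal on honest declarations can repair this.

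Our main result concerns algorithms that are anonymous and \emph{regular}, meaning that they are continuous or that declarations come from a geometric grid. For one task, every such algorithm with $\gamma<(n+1)/2$ has an infinite coarse PoA (Theorem~\ref{th:main}). In Section~\ref{sec:truthful} we show that the mechanism of~\cite{K14}, which has $\gamma=(n+1)/2$, has a coarse PoA of $(n+1)/2$. So within this class \emph{the truthful ratio is exactly the threshold for having any guarantee at coarse equilibria}. If regularity is dropped, the lower bound still holds for $\gamma\le (n+1)/4$ (Theorem~\ref{th:irregular}). For anonymous regular algorithms and many tasks it holds for $\gamma\le(\sqrt n-1)^2$ (Theorem~\ref{th:many}). This asymptotically matches a perturbation of the LP mechanism of~\cite{GKK}.

In these equilibria some machine declares less than her true time. In Section~\ref{sec:nounder} we show that excluding such behaviour does not restore efficiency. Anonymous single-task algorithms with $\gamma=o(n/\log n)$ still lose a factor of $(1-o(1))n$, about twice the truthful ratio.

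We build on three earlier ideas. Comparing a very high declaration with a tie underlies the truthful lower bound of~\cite{K14}. Heavy-tailed declarations that prevent a machine from escaping a task are used for the greedy algorithm in~\cite[Theorem~8]{GKK}, and are analogous to the prices in the Bertrand folk theorem of Baye and Morgan~\cite{BM99}. A common bid that makes deviations equally unattractive, which we use in Section~\ref{sec:nounder}, appears in the coarse equilibria of~\cite{FLN16}.

\section{Model and Notation}\label{sec:model}

There are $n\ge2$ machines and $m\ge 1$ tasks. Declarations are taken from a set $D$. This is either $\R_{\ge0}$, as in~\cite{K14,GKK}, or a \emph{grid} $\{0\}\cup\{q^k:k\in\mathbb Z\}$ with $q>1$, which models finite precision. The true times $t_{i,j}$ are positive elements of $D$.

An \emph{algorithm} is a Borel measurable map from profiles of declarations $\bb\in D^{n\times m}$ to distributions over allocations. Let $A_{i,j}$ indicate that machine $i$ gets task $j$, and let $a_{i,j}(\bb)=\E[A_{i,j}]$. The cost of machine $i$ and the makespan are
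\[
C_i(\bb)=\sum_{j}a_{i,j}(\bb)\max\{b_{i,j},t_{i,j}\},\qquad
\mathcal M(\bb|\bt)=\E\Big[\max_i\sum_j A_{i,j}\max\{b_{i,j},t_{i,j}\}\Big].
\]
The \emph{declared load} of machine $i$ is $\sum_jA_{i,j}b_{i,j}$. For a single task we drop the index $j$. We write $\OPT(\bt)$ for the optimal makespan and $x_+$ for $\max\{x,0\}$.

An algorithm is \emph{truthful} if declaring the true times is a dominant strategy. It is \emph{anonymous} if permuting the rows of $\bb$ permutes the rows of $a(\bb)$ in the same way. It is \emph{regular} if $a$ is continuous on $(D\setminus\{0\})^{n\times m}$. On a grid, every algorithm is regular.

\paragraph{Honest Declarations}
An algorithm is \emph{$\gamma$-approximate}, for $\gamma\geq 1$, if $\mathcal M(\bb|\bb)\le\gamma\,\OPT(\bb)$ for all $\bb$. Each expected declared load is then at most $\gamma\,\OPT(\bb)$, so
\begin{equation}\label{eq:cost}
C_i(\bb)\le\sum_jt_{i,j}+\gamma\,\OPT(\bb),\qquad\text{and}\qquad C_i(\bb)\le\gamma\,\OPT(\bb)\ \text{ if }\bb_i\ge\bt_i .
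\end{equation}
By Markov's inequality, for every $Y>0$,
\begin{equation}\label{eq:markov}
\Pr[\text{some task goes to a machine that declared at least $Y$ for it}]\le \gamma\,\OPT(\bb)/Y.
\end{equation}
We need two more estimates for a single task. Suppose that machine $i$ declares $x$ and all others declare at least $y>x$. Then $a_ix+(1-a_i)y\le\gamma x$, that is,
\begin{equation}\label{eq:undercut}
a_i\ge1-\frac{(\gamma-1)x}{y-x}.
\end{equation}
Next suppose that machine $\ell$ declares $y>0$ and all others declare $Y>y$. By~\eqref{eq:markov} we have $a_\ell\ge1-\gamma y/Y$, and so
\begin{equation}\label{eq:charge}
\sum_{i\ne\ell}a_iY\le\gamma y-a_\ell y\le(\gamma-1)y+\gamma y^2/Y.
\end{equation}

\paragraph{Coarse Equilibria}
For a finite measure $\sigma$ on profiles and a deviation $x\in D^m$, let
\[
C_i(\sigma)=\int C_i(\bb)\,d\sigma,\qquad C_i(x;\sigma)=\int C_i(x,\bb_{-i})\,d\sigma,\qquad \Delta_i(x;\sigma)=C_i(x;\sigma)-C_i(\sigma).
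\]
We call $\Delta_i(x;\sigma)$ the \emph{margin} of machine $i$ against $x$. It is linear in $\sigma$, it is at least $-C_i(\sigma)$, and it does not depend on the true times of the other machines. We identify a profile with the unit mass on it, and sums of profiles are always sums of measures.

A \emph{coarse (correlated) equilibrium} is a probability measure with finite costs and no negative margin. If profiles are drawn from it repeatedly, no machine has positive expected regret against any fixed declaration. The \emph{coarse PoA} is the supremum of $\int\mathcal M(\bb|\bt)\,d\sigma/\OPT(\bt)$ over all instances $\bt$ and their coarse equilibria $\sigma$. All equilibria in our theorems are exact.

\section{Coarse Price of Anarchy}\label{sec:poa}

Throughout this section we fix a $\gamma$-approximate algorithm. We only use instances in which machine $i$ needs the same time $t_i$ for every task, and we write them as $\bt=(t_1,\dots,t_n)$. For a single task this is no restriction.

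We call the algorithm \emph{indeterminate at $\bt$} if, for every probability vector $(p_1,\dots,p_n)$ and every $\eps>0$, some coarse equilibrium gives all tasks to machine $i$ with probability at least $p_i-\eps$, for each $i$. An algorithm that is indeterminate at $(1,\dots,1,M)$ has a coarse PoA of at least $M$. Indeed, the optimum is at most $m$, and some equilibrium has makespan at least $(1-\eps)mM$.

\subsection{From Margins to Equilibria}

Given $\eta,\delta>0$, the \emph{window} of machine $i$ is the set of deviations $(D\cap[\eta,(1+\delta)t_i])^m$. We say that $\bt$ has \emph{slack} if there are constants $\delta\in(0,1]$ and $s,K>0$ with the following property. For every $\eta\in(0,\min_it_i]$ there is a measure $\sigma$ of total mass at most $K$ such that, for every machine $i$,
\[
C_i(\sigma)\le K\qquad\text{and}\qquad\Delta_i(x;\sigma)\ge s\quad\text{for all $x$ in her window}.
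\]
Notice that $\sigma$ need not be an equilibrium, since nothing is asked about deviations outside the windows.

\begin{lemma}\label{lem:slack}
If $\bt$ has slack, then the algorithm is indeterminate at $\bt$.
\end{lemma}

For the proof we construct distributions under which a chosen machine cannot get rid of the tasks. Given $Y>0$, let $H_Y$ be a random variable which, for $r=1,2,\dots$, takes with probability $2^{-r}$ a fixed value in $D$ that is at least $4^rY$.

\begin{fact}
For all $S>0$,
\begin{equation}\label{eq:tail}
S\cdot\E\big[(1-\gamma S/H_Y)_+\big]\ \ge\ \max\Big\{S-\frac{\gamma S^2}{Y},\ \min\Big\{\frac S2,\frac{Y}{2\gamma}\Big\}\Big\}.
\end{equation}
\end{fact}
\begin{proof}
The first bound follows from $H_Y\ge Y$. For the second, let $r$ be the least positive integer with $4^rY\ge2\gamma S$. Then $H_Y\ge 2\gamma S$ with probability at least $2^{1-r}$, so the left-hand side is at least $2^{-r}S$. If $r=1$, this is $S/2$. If $r\ge2$, then $S>4^{r-1}Y/(2\gamma)$, and so $2^{-r}S>Y/(2\gamma)$.
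\end{proof}

\begin{claim}\label{cl:trap}
For every machine $i$ and every $\eps>0$ there are a distribution $\kappa_i$ and a number $\eta_i\in(0,t_i]$ such that:
\begin{enumerate}
\item[(a)] under $\kappa_i$, machine $i$ gets all tasks with probability at least $1-\eps$;
\item[(b)] $\Delta_k(x;\kappa_i)\ge-\eps$ for all machines $k$ and all $x$;
\item[(c)] $\Delta_i(x;\kappa_i)\ge\delta t_i-\eps$ whenever $\delta\in(0,1]$ and $\max_jx_j>(1+\delta)t_i$;
\item[(d)] $\Delta_k(x;\kappa_i)\ge t_k/(2m)-\eps$ whenever $k\ne i$ and $\min_jx_j<\eta_i$.
\end{enumerate}
\end{claim}
\begin{proof}
Choose positive $y,\eta_i\in D$ with $y\le\min\{t_i,\eps/(\gamma m)\}$ and $\eta_i\le y/(2\gamma m)$, and let $Y\ge\max\{1,t_1,\dots,t_n\}$ be large. Under $\kappa_i$, machine $i$ declares $y$ for one uniformly random task and $\eta_i$ for the rest. All other machines declare, for all tasks, the same independent sample of $H_Y$.

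These profiles have $\OPT(\bb)\le my$, so (a) follows from~\eqref{eq:markov}. By~\eqref{eq:cost}, every machine $k\ne i$ has cost at most $\gamma my\le\eps$, which gives (b) for her.

Machine $i$ has cost at most $mt_i$. Suppose that she deviates to $x$, and let $S=\sum_j\max\{x_j,t_i\}$. The optimum of the new profile is at most $S$. By~\eqref{eq:markov}, given $H_Y$ she still gets all tasks with probability at least $(1-\gamma S/H_Y)_+$. Use the first bound in~\eqref{eq:tail} if $S\le4mt_i$ and the second otherwise. For $Y$ large enough we get, for all $x$,
\[
C_i(x;\kappa_i)\ge\min\{S,2mt_i\}-\eps .
\]
Since $S\ge mt_i$ always, and $S\ge(m+\delta)t_i$ in case (c), this proves (b) and (c).

Finally, let machine $k\ne i$ deviate to $x$ with $x_j<\eta_i$. With probability $1/m$, task $j$ is the one for which $i$ declares $y$. In that event, giving $j$ to $k$ and the rest to $i$ shows that the optimum is at most $m\eta_i$. All machines except $k$ declare at least $y$ for $j$. So by~\eqref{eq:markov} machine $k$ gets $j$ with probability at least $1-\gamma m\eta_i/y\ge1/2$. This proves (d).
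\end{proof}

By (b), each $\kappa_i$ is an equilibrium up to an additive $\eps$. This is so even for truthful mechanisms, and it is only exact equilibria that separate algorithms. The purpose of slack is to pay for this error.

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
Let $\delta,s,K$ be as in the definition of slack, and fix $p$ and $\eps\in(0,1)$. Put
\[
W_0=\frac{2m(K+s)}{\delta\min_it_i},\qquad W_i=W_0+Wp_i,\qquad T=\sum_{i=1}^nW_i,
\]
where $W>0$ is so large that $W_i/(K+T)\ge p_i-\eps/2$ for all $i$. Apply Claim~\ref{cl:trap} with error $\eps'=\min\{\eps/2,s/T\}$. Then take the measure $\sigma$ given by slack for $\eta=\min_i\eta_i$, and let
\[
\pi=\sigma+\sum_{k=1}^nW_k\kappa_k .
\]
Consider a deviation $x$ of machine $i$. If $x$ is in her window, then $\Delta_i(x;\pi)\ge s-\eps'T\ge0$ by (b). If some $x_j>(1+\delta)t_i$, then (b) and (c) give
\[
\Delta_i(x;\pi)\ge-K+W_0\delta t_i-\eps'T\ge0 .
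\]
If some $x_j<\eta$, then (b), together with (d) for any one $\kappa_k$ with $k\ne i$, gives
\[
\Delta_i(x;\pi)\ge-K+W_0t_i/(2m)-\eps'T\ge0 .
\]
So $\pi$, normalized to total mass $1$, is a coarse equilibrium. Its component $\kappa_i$ has probability at least $p_i-\eps/2$. By (a), machine $i$ gets all tasks with probability at least $p_i-\eps$.
\end{proof}

\subsection{Warm Up: Almost Optimal Algorithms}

We start with a result that needs neither anonymity nor regularity.

\begin{theorem}\label{th:folk}
For one task and $D=\R_{\ge0}$, every $\gamma$-approximate algorithm with $\gamma<8/7$ is indeterminate at every instance. In particular, its coarse Price of Anarchy is infinite.
\end{theorem}
\begin{proof}
Order the machines so that $t_1\le\dots\le t_n$, and let $u=\gamma-1<1/7$. Since $1-2u>\frac12+\frac32u$, we can fix $\delta\in(0,\frac12)$ with
\[
g:=1-\frac{u(1+\delta)}{1/2-\delta}>\frac12+\frac32u .
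\]
We define one profile $\bb^k$ for each machine $k$. Let $\ell(k)=n$ for $k<n$, and $\ell(n)=n-1$. In $\bb^k$, machine $\ell(k)$ declares $\frac32t_k$ and all others declare a large number $Y$. Below, $o(1)$ refers to $Y\to\infty$.

Consider deviations $x\le(1+\delta)t_i$ from $\bb^k$. A machine $i\ne\ell(k)$ has cost $a_i(\bb^k)Y$. If $i=k$, then by~\eqref{eq:undercut} her deviation costs at least $gt_k$. Machine $i=\ell(k)$ has cost at most $\max\{\frac32t_k,t_i\}$, and by~\eqref{eq:markov} her deviation costs at least $t_i-2\gamma t_n^2/Y$. Hence
\begin{equation}\label{eq:loss}
\frac{\Delta_i(x;\bb^k)}{t_k}\ge g\cdot\mathbf 1[i=k]-\Lambda_{k,i},\quad\text{where}\quad
t_k\Lambda_{k,i}=\begin{cases}a_i(\bb^k)Y,&i\ne\ell(k),\\ (\frac32t_k-t_i)_++2\gamma t_n^2/Y,&i=\ell(k).\end{cases}
\end{equation}

We show that the nonnegative matrix $\Lambda$ has spectral radius less than $g$. By~\eqref{eq:charge}, we have $\sum_{i\ne\ell(k)}\Lambda_{k,i}\le\frac32u+o(1)$ for every $k$. Let $z=t_n/t_{n-1}\ge1$ and $\lambda=3-2/z\ge1$. Then $\Lambda_{n,n-1}=\lambda/2+o(1)$, and $\Lambda_{k,n}\le(\frac32-z)_++o(1)$ for $k<n$. Also,
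\[
\lambda\big(\tfrac32-z\big)=\tfrac{13}2-3\big(z+\tfrac1z\big)\le\tfrac12 .
\]
So the positive vector $v=(1,\dots,1,\lambda)^\top$ satisfies $\Lambda v\le(\frac12+\frac32u+o(1))v$. For large $Y$ this gives the required bound.

It follows that $w^\top=\mathbf 1^\top\sum_{r\ge0}g^{-r-1}\Lambda^r$ is well defined and positive, and that $gw_i-\sum_kw_k\Lambda_{k,i}=1$ for all $i$. By~\eqref{eq:loss}, the measure $\sum_k(w_k/t_k)\,\bb^k$ gives every machine $i$ a margin of at least $1$ against all $x\le(1+\delta)t_i$. So $\bt$ has slack, and Lemma~\ref{lem:slack} applies.
\end{proof}

The three cases in the definition of $\mathcal A_{L,c}$ in~\cite{GKK} show that it is $\max\{c,1+\frac{n-1}L\}$-approximate. With the choice $c=1+1/L$ suggested there, Theorem~\ref{th:folk} applies whenever $L>7(n-1)$. So as $L$ grows, the pure PoA of $\mathcal A_L$ tends to $1$, while its coarse PoA is infinite.

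\subsection{Anonymous Algorithms}

We now come to our main result. Theorem~\ref{th:tight} will show that its constant cannot be increased.

\begin{theorem}\label{th:main}
For one task, every anonymous, regular, $\gamma$-approximate algorithm with $\gamma<\frac{n+1}2$ is indeterminate at $(1,\dots,1,M)$ for every $M\in D$ with $M\ge2$. In particular, its coarse Price of Anarchy is infinite.
\end{theorem}

The idea is as follows. Suppose that one machine declares about $\tau$ and the others declare a huge value. By~\eqref{eq:charge}, each of the others pays at most about $\frac{\gamma-1}{n-1}\tau$, which is less than $\tau/2$. We randomize the low declaration so that any other low declaration gets the task about half of the time, and thus costs about $\tau/2$ or more.

Formally, fix $\delta\in(0,1]$ and $s\in(0,\frac14]$ with
\[
(1+\delta)\frac{\gamma-1}{n-1}\le\frac12-2s .
\]
Fix also $Y\in D$ with $Y\ge16\gamma M^2/s^2$, and any $\eta\in(0,1]$. For $\tau\in\{1,M\}$ let $I_\tau=D\cap[\eta,(1+\delta)\tau]$. Let $f(x,y)$ be the probability that a machine declaring $x$ gets the task, when one other machine declares $y$ and the remaining $n-2$ declare $Y$. By anonymity, it does not matter which machines these are.

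\begin{claim}\label{cl:minimax}
There is a distribution $\mu_\tau$ on $I_\tau$ such that $\E_{y\sim\mu_\tau}[f(x,y)]\ge\frac12-\gamma\tau/Y$ for all $x\in I_\tau$.
\end{claim}
\begin{proof}
By~\eqref{eq:markov}, we have $f(x,y)+f(y,x)\ge1-2\gamma\tau/Y$ for $x,y\in I_\tau$. The set $I_\tau$ is compact, and $f$ is continuous on $I_\tau^2$ by regularity. A zero-sum game with compact metric strategy spaces and a continuous payoff has a value and optimal mixed strategies~\cite{G52}. Therefore
\[
\max_\mu\min_x\E_{y\sim\mu}[f(x,y)]=\min_\nu\max_y\E_{x\sim\nu}[f(x,y)]\ge\min_\nu\E_{x,y\sim\nu}[f(x,y)]\ge\frac12-\frac{\gamma\tau}Y,
\]
where $x$ and $y$ are independent in the last expectation.
\end{proof}

Let $\sigma_{\ell,\tau}$ be the distribution in which machine $\ell$ declares $y\sim\mu_\tau$ and all others declare $Y$.

\begin{claim}\label{cl:margin}
Every machine $i\ne\ell$ has $C_i(\sigma_{\ell,\tau})\le\tau/2$. If in addition $t_i=\tau$, then $\Delta_i(x;\sigma_{\ell,\tau})\ge s\tau$ for all $x\in I_\tau$.
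\end{claim}
\begin{proof}
Since $Y\ge M$, the cost of a machine $i\neq\ell$ is her expected declared load. By anonymity these $n-1$ loads are equal, so~\eqref{eq:charge} gives
\[
C_i(\sigma_{\ell,\tau})\le\Big(\frac12-2s\Big)\tau+\frac{4\gamma\tau^2}Y .
\]
If $t_i=\tau$, then Claim~\ref{cl:minimax} gives $C_i(x;\sigma_{\ell,\tau})\ge\tau/2-\gamma\tau^2/Y$. Both statements follow, because $5\gamma\tau/Y\le s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Consider the measure
\[
\sigma=\sigma_{n,1}+\frac{s}{4M}\,\sigma_{1,M}.
\]
A fast machine $i<n$ has cost at most $2M$ under $\sigma_{1,M}$. This holds for $i=1$ because she declares at most $2M$, and for the others by Claim~\ref{cl:margin}. Applying the same claim to $\sigma_{n,1}$, we get for all $x\in I_1$
\[
\Delta_i(x;\sigma)\ge s-\frac s{4M}\cdot2M=\frac s2 .
\]
The slow machine $n$ declares at most $2\le M$ under $\sigma_{n,1}$, so her cost there is at most $M$. By~\eqref{eq:markov}, any deviation $x\in I_M$ costs her at least $M(1-2\gamma M/Y)$ there. Applying Claim~\ref{cl:margin} to $\sigma_{1,M}$, we get for all $x\in I_M$
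\[
\Delta_n(x;\sigma)\ge-\frac{2\gamma M^2}Y+\frac s{4M}\cdot sM\ge\frac{s^2}8 .
\]
The total mass of $\sigma$ and all costs are at most $2M$, and none of these bounds depends on $\eta$. So the instance has slack, and Lemma~\ref{lem:slack} applies.
\end{proof}

Regularity was used only in Claim~\ref{cl:minimax}. In Appendix~\ref{app:irregular} we remove it, at the price of a factor of $2$ in the threshold.

\paragraph{Multiple Tasks}
With $m$ tasks we can let $m$ machines make low declarations. A machine that joins them then expects $\frac m{m+1}$ of a task instead of one half, and the threshold moves towards $n$. The proof of the following theorem is in Appendix~\ref{app:many}.

\begin{theorem}\label{th:many}
For $1\le m\le n-2$ tasks, every anonymous, regular, $\gamma$-approximate algorithm with
\[
\gamma<1+\frac{m(n-1-m)}{m+1}
\]
has an infinite coarse Price of Anarchy. For $n\geq 3$ and $m=\lceil\sqrt n\rceil-1$, this covers every $\gamma\le(\sqrt n-1)^2$.
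\end{theorem}

The algorithm here need not be task-independent, and it may correlate the allocations of different tasks arbitrarily.

\section{Truthful Mechanisms}\label{sec:truthful}

In this section we show that the threshold of Theorem~\ref{th:main} is exact, and that the one of Theorem~\ref{th:many} is asymptotically exact on grids. Truthfulness alone does not bound the PoA, since there may be other equilibria besides the truthful one. We control them with a simple observation. Under a truthful mechanism $C_i(\bb)\ge C_i(\bt_i,\bb_{-i})$ for all $\bb$, while at a coarse equilibrium the reverse inequality holds in expectation. So at a coarse equilibrium, almost surely,
\begin{equation}\label{eq:best}
C_i(\bb)=C_i(\bt_i,\bb_{-i})\qquad\text{for all }i.
\end{equation}

The single-task mechanism of~\cite{K14} can be described as follows. Draw independently for each machine $i$ a uniform point of $[0,b_i]$, and give the task to the machine with the smallest point, breaking ties uniformly. This mechanism is anonymous and regular. Its truthfulness and its ratio are from~\cite{K14}. We repeat the short calculation because we need its cases of equality.

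\begin{theorem}\label{th:tight}
For one task, the mechanism of~\cite{K14} is $\frac{n+1}2$-approximate and its coarse Price of Anarchy is $\frac{n+1}2$.
\end{theorem}
\begin{proof}
Suppose first that all declarations are positive, and let $G_i(y)=\prod_{k\ne i}(1-y/b_k)_+$. The expected declared load of machine $i$ is $\int_0^{b_i}G_i(y)\,dy$. For a machine with the smallest declaration $b_{\min}$ this is at most $b_{\min}$. For each other machine it is at most $\int_0^{b_{\min}}(1-y/b_{\min})\,dy=b_{\min}/2$. If $b_{\min}=0$, all declared loads are $0$. So the mechanism is $\frac{n+1}2$-approximate, and this ratio is approached at $(1,M,\dots,M)$ as $M\to\infty$.

Now fix a machine $i$ and let $\beta=\min_{k\ne i}b_k$. If $\beta=0$, the truth costs her nothing, while declaring $0$ has a positive cost. If $\beta>0$, declaring $0$ costs $t_i$, and declaring $x>0$ costs
\[
\frac{\max\{x,t_i\}}x\int_0^xG_i(y)\,dy .
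\]
The function $G_i$ decreases strictly from $1$ to $0$ on $[0,\beta]$ and vanishes afterwards. So the cost is strictly decreasing on $[0,t_i]$ and nondecreasing on $[t_i,\infty)$. If $\beta>t_i$, it is strictly increasing on $[t_i,\beta]$. In particular the mechanism is truthful, so its coarse PoA is at least $\frac{n+1}2$.

Consider a profile satisfying~\eqref{eq:best}. By the above, no machine declares $0$, and therefore no machine underbids. Moreover $b_{\min}\le\min_it_i$, since otherwise a fastest machine would violate~\eqref{eq:best}. Hence $\mathcal M(\bb|\bt)=\mathcal M(\bb|\bb)\le\frac{n+1}2\min_it_i$.
\end{proof}

For many tasks we use the LP mechanism, whose allocation probabilities form an optimal fractional schedule for the declared times. It is truthful and $n$-approximate~\cite[Theorems~4 and~6]{GKK}. Relabelling the machines uniformly at random keeps both properties and makes it anonymous.

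\begin{theorem}\label{th:lp}
For every $m$ and every $\eps\in(0,1)$ there is an anonymous, truthful, $(n+\eps)$-approximate mechanism whose only coarse equilibrium is the truthful profile. Its coarse Price of Anarchy is thus at most $n+\eps$.
\end{theorem}
\begin{proof}
With probability $1-\eps/n^2$ run the anonymous LP mechanism. Otherwise run the proportional mechanism of~\cite{K14} on each task. It gives task $j$ to machine $i$ with probability proportional to $1/b_{i,j}$, or to a uniformly random machine declaring $0$ if there is one. Its makespan on honest declarations is at most $n\sum_j\min_ib_{i,j}\le n^2\,\OPT(\bb)$, so the mixture is $(n+\eps)$-approximate.

Consider the cost of machine $i$ for task $j$ in the proportional part. If another machine declares $0$, the truth costs nothing and declaring $0$ has a positive cost. Otherwise, declaring $x$ costs $\max\{x,t_{i,j}\}/(1+x\sum_{k\ne i}1/b_{k,j})$, which has its unique minimum at $x=t_{i,j}$. So both parts are truthful, and~\eqref{eq:best} forces equality for every task of the proportional part. This first excludes zero declarations, and then gives $\bb=\bt$.
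\end{proof}

This mechanism is regular on every grid. We do not claim that it is continuous when $D=\R_{\ge0}$.

\section{Equilibria Without Underbidding}\label{sec:nounder}

The equilibria of Section~\ref{sec:poa} ask a machine to declare much less than her true time. In first-price auctions, excluding the analogous behaviour improves the coarse PoA~\cite{FLN16}. Here we show that a linear loss remains in our problem, even on identical machines and without regularity.

\begin{theorem}\label{th:nounder}
Let $D=\R_{\ge0}$ and $\eps\in(0,\frac16]$. Consider an anonymous $\gamma$-approximate algorithm for one task with
\[
\gamma\le\frac{\eps n}{2(1+\ln(2n/\eps))}.
\]
On the instance $(1,\dots,1)$ it has a coarse equilibrium in which all declarations are at least $1$ and the makespan is $(1-3\eps)n$.
\end{theorem}
\begin{proof}
Let $R=2n/\eps$, and let $Z\in[1,R]$ be a random variable with $\Pr[Z\ge z]=1/z$ for $1\le z\le R$. Then $\E[Z]=1+\ln R$. Consider the following distribution, with a parameter $y\ge1$.
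\begin{itemize}
\item With probability $1-2\eps$, all machines declare $\gamma Z/\eps$.
\item With probability $\eps$, a uniformly random machine declares $1$ and the others declare $H_{\gamma R}$.
\item With probability $\eps$, all machines declare $y$.
\end{itemize}
By anonymity, all machines have the same cost. It is $\gamma(1+\ln R)/(\eps n)\le\frac12$ in the first case, at most $\gamma/n\le\frac12$ in the second, and $y/n$ in the third. For $y=1$ the overall cost is thus at most $\frac12\le1-3\eps$. We choose $y\ge1$ so that it is exactly $1-3\eps$. For one task the makespan is the sum of the costs, which is $(1-3\eps)n$.

Suppose that a machine deviates to $x\le R$, and let $x'=\max\{x,1\}$. In the first case we have $Z\ge x'$ with probability $1/x'$. By~\eqref{eq:markov} she then gets the task with probability at least $1-\eps$, and runs it for time $x'$. So her cost is at least $(1-2\eps)(1-\eps)\ge1-3\eps$.

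Suppose instead that she deviates to $x>R$. With probability $\eps/n$ she is the machine chosen in the second case. By~\eqref{eq:markov} and~\eqref{eq:tail}, her expected cost in that event is at least $R/2$. So her cost is at least $\eps R/(2n)=1$.
\end{proof}

If $\gamma=o(n/\log n)$ we can let $\eps\to0$, and the ratio is $(1-o(1))n$.

Our lower bounds do not cover mixed Nash or correlated equilibria, and we do not claim that any particular learning rule converges to the equilibria we construct. We also leave open the exact threshold for algorithms that are not anonymous or not regular.

\begin{thebibliography}{99}
\bibitem{BM99} M.~R. Baye and J.~Morgan. A folk theorem for one-shot Bertrand games. \emph{Economics Letters}, 65(1):59--65, 1999.
\bibitem{BHLR08} A.~Blum, M.~Hajiaghayi, K.~Ligett, and A.~Roth. Regret minimization and the price of total anarchy. In \emph{STOC}, 2008.
\bibitem{CKK23} G.~Christodoulou, E.~Koutsoupias, and A.~Kov\'acs. A proof of the Nisan--Ronen conjecture. In \emph{STOC}, 2023.
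\bibitem{FLN16} M.~Feldman, B.~Lucier, and N.~Nisan. Correlated and coarse equilibria of single-item auctions. In \emph{WINE}, 2016. arXiv:1601.07702.
\bibitem{FGL} A.~Filos-Ratsikas, Y.~Giannakopoulos, and P.~Lazos. The Pareto frontier of inefficiency in mechanism design. arXiv:1809.03454, 2018.
\bibitem{GKK} Y.~Giannakopoulos, E.~Koutsoupias, and M.~Kyropoulou. The anarchy of scheduling without money. \emph{Theoretical Computer Science}, 778:19--32, 2019. arXiv:1607.03688.
\bibitem{G52} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the AMS}, 3(1):170--174, 1952.
\bibitem{K14} E.~Koutsoupias. Scheduling without payments. \emph{Theory of Computing Systems}, 54(3):375--387, 2014.
\bibitem{KP09} E.~Koutsoupias and C.~Papadimitriou. Worst-case equilibria. \emph{Computer Science Review}, 3(2):65--69, 2009.
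\bibitem{MLJR26} A.~Maiti, J.~Liu, K.~Jamieson, and L.~J. Ratliff. Revisiting the Bertrand paradox via equilibrium analysis of no-regret learners. arXiv:2602.21620, 2026.
\bibitem{MV78} H.~Moulin and J.-P. Vial. Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon. \emph{International Journal of Game Theory}, 7:201--221, 1978.
\bibitem{NP10} U.~Nadav and G.~Piliouras. No regret learning in oligopolies: Cournot vs.\ Bertrand. In \emph{SAGT}, 2010.
\bibitem{NR01} N.~Nisan and A.~Ronen. Algorithmic mechanism design. \emph{Games and Economic Behavior}, 35:166--196, 2001.
\bibitem{PT09} A.~D. Procaccia and M.~Tennenholtz. Approximate mechanism design without money. In \emph{EC}, 2009.
\bibitem{R15} T.~Roughgarden. Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM}, 62(5), 2015.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:many}}\label{app:many}

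Let $n'=n-1$ and
\[
\alpha=\frac m{n'}+\frac{n'-m}{n'}\cdot\frac m{m+1}.
\]
The assumption on $\gamma$ says that $\alpha>(m+\gamma-1)/n'$. So we can fix $\delta\in(0,1]$ and $s\in(0,1)$ with
\begin{equation}\label{eq:alpha}
\alpha\ge(1+\delta)\frac{m+\gamma-1}{n'}+4s .
\end{equation}
Let $\lambda=s/(m+2\gamma)<1$, and take any $M\in D$ with $M\ge8\gamma/(\lambda s)$. We will show that $(1,\dots,1,M)$ has slack.

We first treat an auxiliary instance. One machine $\ell$ has time $M\tau$, and the other $n'$ machines, which we call \emph{ordinary}, have time $\tau\in D\setminus\{0\}$. Fix $\eta\in(0,\tau]$. Let $I$ be the window of an ordinary machine and $I'$ the window of $\ell$. Choose values $\tau\le Y_1<\dots<Y_{n'-m}$ in $D$ that grow so fast that
\begin{equation}\label{eq:growth}
\frac{2\gamma m\tau}{Y_1}\le\frac s2\qquad\text{and}\qquad\frac{4\gamma\tau}{Y_1}+2\gamma m\sum_{h<n'-m}\frac{Y_h}{Y_{h+1}}\le s .
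\end{equation}

For distributions $\mu$ on $I$ and $\nu$ on $I'$, define a distribution $\sigma$ on profiles as follows. Order the ordinary machines uniformly at random. The first $m$ are \emph{low} and declare independent samples of $\mu$. The rest are \emph{high}, and the $h$-th of them declares $Y_h$ for all tasks. Machine $\ell$ declares an independent sample of $\nu$.

Fix an ordinary machine $k$. Let $\sigma'$ be obtained from $\sigma$ by replacing her declaration with a fresh sample of $\mu$, so that she is low in any case. Put $\pi=\sigma+\lambda\sigma'$. Under $\pi$ there are always at least $m$ low machines. So, whatever $\ell$ declares,
\begin{equation}\label{eq:optlow}
\OPT(\bb)\le(1+\delta)\tau\le2\tau .
\end{equation}

\begin{claim}\label{cl:fixed}
We can choose $\mu$ and $\nu$ so that $\mu$ is supported on minimizers of $C_k(\cdot\,;\sigma)$ over $I$, and $\nu$ is supported on minimizers of $C_\ell(\cdot\,;\pi)$ over $I'$.
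\end{claim}
\begin{proof}
We use the fixed point theorem of~\cite{G52}. A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, provided that its graph is closed and its values are nonempty and convex.

The windows are compact, so the pairs $(\mu,\nu)$ form a compact convex set in the weak topology. By regularity, $C_k(x;\sigma)$ and $C_\ell(x;\pi)$ are finite sums of integrals of continuous functions against products of $\mu$ and $\nu$. They are therefore jointly continuous in $(x,\mu,\nu)$. Map $(\mu,\nu)$ to the set of pairs of distributions supported on the respective minimizers. This correspondence has nonempty convex values, and its graph is closed by joint continuity.
\end{proof}

Fix such $\mu$ and $\nu$. The declaration of $\ell$ is independent of all others, and so is the declaration of $k$ under $\sigma'$. Hence
\begin{equation}\label{eq:fixed}
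C_\ell(\pi)=\min_{x\in I'}C_\ell(x;\pi)\qquad\text{and}\qquad C_k(\sigma')=\min_{x\in I}C_k(x;\sigma).
\end{equation}

\begin{claim}\label{cl:dev}
For every ordinary machine $i$ and every $x\in I$, we have $C_i(x;\sigma)\ge(\alpha-s)\tau$.
\end{claim}
\begin{proof}
By symmetry we may assume that $i=k$. By~\eqref{eq:fixed}, it suffices to show that $k$ gets at least $\alpha-s$ tasks in expectation under $\sigma'$.

The truthful declaration of $\ell$ lies in $I'$, and $\pi$ has mass at most $2$. So~\eqref{eq:fixed}, \eqref{eq:cost} and~\eqref{eq:optlow} give $C_\ell(\pi)\le4\gamma\tau$. Each task costs her at least $M\tau$, so under $\sigma'$ she gets at most $4\gamma/(\lambda M)\le s/2$ tasks in expectation. By~\eqref{eq:markov} and~\eqref{eq:growth}, the high machines together get at most $s/2$ tasks in expectation. So the low machines get all but at most $s$ tasks in expectation.

Now condition on the order. The declarations of the low machines are independent and identically distributed, so by anonymity these machines get equal expected shares. With probability $m/n'$, machine $k$ is among the first $m$, and there are $m$ low machines. Otherwise there are $m+1$. So her expected number of tasks is at least $\alpha-s$.
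\end{proof}

\begin{claim}\label{cl:onpath}
For every ordinary machine $i$, we have $C_i(\sigma)\le(\alpha-3s)\tau$.
\end{claim}
\begin{proof}
Fix a profile $\bb$ in the support of $\sigma$, and let $O=\OPT(\bb)$. The total cost of the low machines is at most $m(1+\delta)\tau$.

Let $X_h\le mY_h$ be the declared load of the $h$-th high machine, so that her cost is $\E[X_h]$. Let $X\geq O$ be the largest declared load of any machine. Let $E_h$ be the event that a high machine of index at least $h$ gets a task, with $E_{n'-m+1}=\emptyset$. Then
\[
X\ge O\cdot\mathbf 1[\neg E_1]+\sum_hX_h\cdot\mathbf 1[\neg E_{h+1}],
\]
because at most one term on the right is nonzero. We have $\E[X]\le\gamma O$, and $\Pr[E_h]\le\gamma O/Y_h$ by~\eqref{eq:markov}. Taking expectations and using~\eqref{eq:growth} and~\eqref{eq:optlow}, we get
\[
\sum_h\E[X_h]\le(\gamma-1)O+\frac{\gamma O^2}{Y_1}+\gamma mO\sum_{h<n'-m}\frac{Y_h}{Y_{h+1}}\le(\gamma-1)(1+\delta)\tau+s\tau .
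\]
So the ordinary machines have total cost at most $(1+\delta)(m+\gamma-1)\tau+s\tau$. Under $\sigma$ they share this cost equally, and the claim follows from~\eqref{eq:alpha}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:many}]
By~\eqref{eq:cost} and~\eqref{eq:optlow}, an ordinary machine has cost at most $(m+2\gamma)\tau$ under $\sigma'$. Together with Claims~\ref{cl:dev} and~\ref{cl:onpath}, this shows that her margin under $\pi$ is at least $2s\tau-\lambda(m+2\gamma)\tau=s\tau$ on her window. By~\eqref{eq:fixed}, the margin of $\ell$ is nonnegative on her window.

Now return to the instance $(1,\dots,1,M)$ and fix $\eta\in(0,1]$. Let $\pi_1$ be the measure constructed for $\tau=1$ and $\ell=n$. Let $\pi_2$ be the measure constructed for $\tau=M$ and $\ell=1$. In the auxiliary instance of $\pi_2$, machine $n$ is ordinary and has her true time $M$. So her true margin under $\pi_2$ is at least $sM$ on her window. By~\eqref{eq:cost} and~\eqref{eq:optlow}, every fast machine has true cost at most $2(m+2\gamma M)$ under $\pi_2$.

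Let $w=s/(4(m+2\gamma M))$. On the respective windows, the measure $\pi_1+w\pi_2$ gives margin at least $s/2$ to the fast machines and at least $wsM$ to the slow one. Its mass is at most $4$, and by~\eqref{eq:cost} all costs are at most $4(m+2\gamma)M$. So the instance has slack. Since $M$ can be arbitrarily large, Lemma~\ref{lem:slack} shows that the coarse PoA is infinite.

Finally, let $n\ge3$, $u=\lceil\sqrt n\rceil$ and $m=u-1$. Then $1\le m\le n-2$, and the threshold equals $n+2-u-n/u>n+1-2\sqrt n$.
\end{proof}

\section{Discontinuous Algorithms}\label{app:irregular}

\begin{theorem}\label{th:irregular}
For one task, $n\ge3$ and $D=\R_{\ge0}$, every anonymous $\gamma$-approximate algorithm with $\gamma\le\frac{n+1}4$ has an infinite coarse Price of Anarchy.
\end{theorem}
\begin{proof}
Let $y=n/2$ and $\psi(x)=1-(\gamma-1)x/(y-x)$, which is nonincreasing on $[0,y)$. We have
\[
\psi(1)\ge\frac{n-1}{2(n-2)}>\frac{n}{2(n-1)}=\frac y{n-1}.
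\]
So we can fix $\delta\in(0,\frac12)$ and $s\in(0,1)$ with $\psi(1+\delta)\ge y/(n-1)+s$. We show that $(1,\dots,1,M)$ has slack for all large $M\ge 2\gamma y$. Consider the profiles
\[
\bb^1=(y,\dots,y,z),\qquad\bb^2=(yM,\dots,yM),\qquad\bb^3=(2\gamma y,\dots,2\gamma y,M).
\]
Here $z\ge y$ is chosen so that $C_n(\bb^1)$ is within $s^2/2$ of its infimum over all $z\ge y$. Comparing with $z=M$ and using~\eqref{eq:cost} gives $C_n(\bb^1)\le\gamma y+1$. Also by~\eqref{eq:cost}, all costs at $\bb^3$ are at most $2\gamma^2y$. By anonymity, all costs at $\bb^2$ equal $M/2$. Let $\sigma$ put mass $1$ on $\bb^1$, mass $s/M$ on $\bb^2$, and mass $1/\sqrt M$ on $\bb^3$.

By anonymity, a fast machine has cost at most $y/(n-1)$ at $\bb^1$. By~\eqref{eq:undercut}, a deviation $x\le1+\delta$ costs her at least $\psi(1+\delta)$ there. So her margin under $\sigma$ is at least $s/2-2\gamma^2y/\sqrt M$.

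Now let the slow machine deviate to $x\le(1+\delta)M$. By~\eqref{eq:undercut}, her margin at $\bb^2$ is at least $M\psi(1+\delta)-M/2\ge sM$. If $x\ge y$, her margin at $\bb^1$ is at least $-s^2/2$, and so
\[
\Delta_n(x;\sigma)\ge s^2/2-2\gamma^2y/\sqrt M .
\]
If $x<y$, then by~\eqref{eq:markov} her deviation from $\bb^3$ gets the task with probability at least $1/2$, and so
\[
\Delta_n(x;\sigma)\ge-(\gamma y+1)+(M/2-2\gamma^2y)/\sqrt M .
\]
All three bounds are positive for large $M$, and Lemma~\ref{lem:slack} completes the proof.
\end{proof}

\end{document}
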